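\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\args}{\mathcal{A}}
\newcommand{\attacks}{\mathcal{R}}
\newcommand{\attackers}[1]{\attacks^{-}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Uniqueness of models and nonexpansive rescaling\\ in social and gradual argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize uniqueness of models for continuous attack-only semantics that satisfy mild regularity conditions. These include all well-behaved social semantics on $[0,1]$ with an Archimedean t-norm. Such a semantics has a unique model on every attack graph, for almost all supports, if and only if one rescaling of the values makes it nonexpansive in the maximum norm. For real-analytic semantics, the same condition characterizes uniqueness for all supports below $1$. With such a rescaling, the equations can be satisfied to any fixed accuracy in a constant number of update rounds; without it, this is PPAD-hard at some fixed accuracy. For social semantics whose t-conorm is also Archimedean, uniqueness limits how fast attacks can accrue, and up to relabelling only the addition of odds reaches the limit.
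\end{abstract}

\section{Introduction}

A debate platform that turns votes and attacks into scores should give each argument one score. When attacks form cycles, the scores are defined by a system of equations, and the designer has to choose these equations so that no debate gives them several solutions. We ask which choices have this property.

Formally, a \emph{framework} consists of a finite attack graph $\langle\args,\attacks\rangle$ and a \emph{support} $\tau(a)$ for each argument $a$. We write $\attackers{a}$ for the set of attackers of $a$. In the social abstract argumentation of Leite and Martins \cite{LM11}, supports come from votes, typically as $v^+/(v^++v^-+\epsilon)$ with $\epsilon>0$, and a \emph{social model} is a map $M:\args\to[0,1]$ with
\begin{equation}\label{eq:social}
M(a)=\tau(a)\curlywedge\neg\curlyvee\{M(b):b\in\attackers{a}\}\qquad(a\in\args).
\end{equation}
In a \emph{well-behaved} semantics on $[0,1]$, $\curlywedge$ is a continuous t-norm, $\curlyvee$ is a continuous t-conorm, and $\neg$ is a continuous decreasing involution. The \emph{simple product semantics} is $M(a)=\tau(a)\prod_{b\in\attackers a}(1-M(b))$. Leite and Martins conjectured that its model is always unique. Amgoud et al.\ \cite{ABC17} refuted this with four arguments. They also showed that restoring uniqueness by normalizing the supports sacrifices ordinal independence: unrelated arguments can then reverse a ranking. This leaves the question of which operators should be used instead.

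Our answer applies beyond (\ref{eq:social}). A \emph{rule} is a family of continuous functions $F_k:[0,1]\times[0,1]^k\to[0,1]$, $k\ge0$, symmetric in their last $k$ variables. A \emph{model} is a solution of
\begin{equation}\label{eq:model}
M(a)=F_k\bigl(\tau(a);M(b_1),\dots,M(b_k)\bigr),\qquad\text{where }\attackers a=\{b_1,\dots,b_k\}.
\end{equation}
One exists by Brouwer's theorem. We call the rule \emph{regular} if:
\begin{itemize}
\item[(R1)] $F_0(w)=w$ and $F_{k+1}(w;x,0)=F_k(w;x)$.
\item[(R2)] $F_k(w;x)$ is nondecreasing in $w$ and nonincreasing in each $x_i$.
\item[(R3)] Let $0<w<w'<1$. If $F_k(w;x)>0$, then $F_k(w';x)>F_k(w;x)$. If $F_1(w;x)>0$ and $x'>x$, then $F_1(w;x')<F_1(w;x)$.
\item[(R4)] For every $x<1$ there is $w<1$ with $F_1(w;x)>0$.
\end{itemize}
In particular $F_k(w;x)\le w$. An argument with support $0$ can be deleted, and the vote formula never gives $1$, so \emph{supports lie in $(0,1)$ throughout}. The rule is \emph{analytic} if $F_k(w;\cdot)$ is real-analytic on $(0,1)^k$ for all $k$ and all $w\in(0,1)$.

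A well-behaved semantics gives a regular rule whenever its t-norm is \emph{Archimedean}, that is, $x\curlywedge x<x$ on $(0,1)$. Indeed, such a t-norm is strictly increasing wherever it is positive \cite{KMP00}. Other regular rules are the weighted h-categorizer $w/(1+\sum x_i)$ and the weighted max-based semantics $w/(1+\max x_i)$ \cite{ABDV17}, and the attack-only quadratic energy semantics $w/(1+(\sum x_i)^2)$ \cite{Pot18}.

Many sufficient conditions for uniqueness are known. The argument of Pu et al.\ \cite{PLZL14} for the h-categorizer has been extended to large families with homogeneity properties \cite{AD19,LOY24}. Other conditions bound Lipschitz constants, in-degrees or initial weights \cite{LM11,MN18,Pot19,AGL26,Amg26}. On the negative side, there are divergence results for semantics in which arguments may also support each other \cite{MN18}. We know of no earlier condition that is both necessary and sufficient on a comparable class of semantics.

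We show that a regular rule has unique models, for almost all supports, exactly when some rescaling of the values makes it nonexpansive. For analytic rules this is equivalent to uniqueness in every framework (Section~\ref{sec:scale}). The same condition separates the regular rules whose equations can be approximately solved in a constant number of rounds from those for which this is PPAD-hard (Section~\ref{sec:complexity}). For rules that add up attacks, it gives a sharp limit on their accrual, which singles out a replacement for the simple product semantics (Section~\ref{sec:accrual}). Section~\ref{sec:discussion} returns to the examples of \cite{ABC17}.

Rescaling to obtain a contraction is a familiar technique, known for spin systems as the potential method \cite{LLY13}. The main point here is that a rescaling must exist. This does not follow from the classical converses of Banach's theorem \cite{Bes59,Mey67}. They build a metric for one given map, whereas we need a single function of one variable that works in every coordinate of every framework. We obtain it by adapting Haar's construction of invariant measures from covering numbers \cite{Haa33}.

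\section{Uniqueness of models requires a scale}\label{sec:scale}

Let $\varphi:[0,1]\to[-\infty,\infty]$ be continuous and strictly increasing. Put $d(x,y)=|\varphi(x)-\varphi(y)|$, with $d(x,x)=0$. We call $\varphi$ a \emph{scale} for a rule if
\begin{equation}\label{eq:scale}
d\bigl(F_k(w;x),F_k(w;y)\bigr)\le\max_i d(x_i,y_i)\qquad\text{for all }k\ge1,\ w\in(0,1),\ x,y\in[0,1]^k.
\end{equation}
For instance, $\log x$ is a scale for the h-categorizer. It suffices to check (\ref{eq:scale}) on $(0,1)^k$, because projection onto $[\eta,1-\eta]$ does not increase $d$, and $d$ is lower semicontinuous.

\begin{theorem}\label{thm:main}
For a regular rule, the following are equivalent.
\begin{itemize}
\item[(i)] The rule has a scale.
\item[(ii)] On every attack graph, the model is unique for Lebesgue-almost every $\tau\in(0,1)^\args$.
\item[(iii)] On every attack graph, the model is unique for a dense set of $\tau\in(0,1)^\args$.
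\end{itemize}
If the rule is also analytic, these are equivalent to:
\begin{itemize}
\item[(iv)] On every attack graph, the model is unique for every $\tau\in(0,1)^\args$.
\end{itemize}
\end{theorem}

The numbers $v^+/(v^++v^-+\epsilon)$ are dense in $[0,1]$. So a regular rule that has a unique model for all graphs and votes has a scale, and for analytic rules the converse holds too.

We need some tools. Fix a regular rule. A \emph{gadget} is a finite rooted tree of attacks directed towards the root, with a support on each non-leaf node, such that the depths of all leaves have the same parity. It computes a continuous function $G:[0,1]\to[0,1]$, where $G(x)$ is the value of the root when every leaf has value $x$. Even gadgets are nondecreasing and odd gadgets are nonincreasing. Gadgets are composed by substituting a copy of one for each leaf of the other. If $G_1,\dots,G_k$ have the same parity, then $F_k(w;G_1,\dots,G_k)$ is a gadget of the other parity.

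A \emph{chain} is a gadget with one leaf and at least one attack. A gadget is \emph{simple} if it has the form $G\circ P$ with $P$ a chain. Its leaves attack distinct nodes, so they can all be identified with one argument of a framework without creating a repeated attack.

\begin{lemma}\label{lem:transport}
For all $x,y\in(0,1)$ there is a chain $P$, of either prescribed parity, such that $P(x)=y$, $P$ is strictly monotone near $x$, and $P>0$ on $[0,1]$.
\end{lemma}

\begin{proof}
Call $F_1(w;\cdot)$ a step. By (R3), a step is strictly decreasing near any point where it is positive. By (R4), continuity, and $F_1(0;u)=0$, any $u\in(0,1)$ can be sent by a step to any sufficiently small positive number.

Fix $\bar w\in(y,1)$. Take $w_1>0$ so small that $F_1(\bar w;w_1)>y$ and $F_1(y;w_1)>0$. Using one or two steps, according to the parity, send $x$ to some $u>0$ so small that $v=F_1(w_1;u)>0$. Since $v\le w_1$, we have $F_1(y;v)\le y<F_1(\bar w;v)$. Hence $F_1(w_2;v)=y$ for some $w_2\in[y,\bar w)$. Append the steps with supports $w_1$ and $w_2$. The resulting chain sends $x$ to $y$ and is everywhere at least $F_1(y;w_1)$.
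\end{proof}

Intervals $I,J$ will be closed subintervals of $[0,1]$, called \emph{proper} if they have positive length. We say that $I$ \emph{covers} $J$ if $G(I)\supseteq J$ for some gadget $G$. This relation is transitive. By Lemma~\ref{lem:transport}, a proper interval covers some neighbourhood of any given point of $(0,1)$, by a chain of either parity.

A proper interval $J$ is \emph{universal} if every proper interval $I$ covers it. In that case $I$ covers $J$ by a simple gadget of either parity. To see this, take a proper interval $I'$ contained in both an even and an odd chain image of $I$, and compose with a gadget by which $I'$ covers $J$.

\begin{lemma}\label{lem:three}
If there is a universal interval, then some attack graph has at least three models for all $\tau$ in a nonempty open set.
\end{lemma}

\begin{proof}
Take $p<q$ in the interior of a universal interval. There is a simple even gadget $G$ with $G(p)<p$ and $G(q)>q$. Identify its leaves with its root. The models of the resulting framework correspond to the fixed points of $G$, and there is one in each of $[0,p)$, $(p,q)$ and $(q,1]$. The two strict inequalities survive small changes of the supports.
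\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:haar}
If there is no universal interval, then the rule has a scale.
\end{lemma}

\begin{proof}
Let $I_n=[\frac12-\frac1n,\frac12+\frac1n]$ for $n\ge3$. Call an interval \emph{$n$-small} if it is contained both in an even gadget image of $I_n$ and in an odd one. Subintervals of $n$-small intervals are $n$-small, and every point of $(0,1)$ has an $n$-small neighbourhood.

For $J=[x,y]$, let $N_n(J)$ be the least $N\ge1$ for which there is a subdivision $x=t_0\le\dots\le t_N=y$ into $n$-small pieces, or $\infty$ if there is none. Then $N_n$ is monotone under inclusion, and it is finite on intervals inside $(0,1)$. Cutting or concatenating subdivisions gives
\begin{equation}\label{eq:add}
N_n([x,z])\le N_n([x,y])+N_n([y,z])\le N_n([x,z])+1\qquad(x\le y\le z).
\end{equation}

\emph{Step 1: the rule does not increase $N_n$.} Write $F_k(w;J_1,\dots,J_k)$ for the image of the box $J_1\times\dots\times J_k$. Suppose that $J_i\subseteq G_i(I_n)$, where the gadgets $G_i$ have the same parity. They all take their minimum at one endpoint of $I_n$ and their maximum at the other. So the gadget $G=F_k(w;G_1,\dots,G_k)$ satisfies $G(I_n)\supseteq F_k(w;J_1,\dots,J_k)$. Applying this to both parities shows that if all $J_i$ are $n$-small, so is $F_k(w;J_1,\dots,J_k)$.

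Now let the $J_i$ be any intervals with $N=\max_iN_n(J_i)<\infty$. Subdivide each into exactly $N$ $n$-small pieces by points $t_{i,0}\le\dots\le t_{i,N}$, repeating points if needed. The numbers $F_k(w;t_{1,j},\dots,t_{k,j})$ are nonincreasing in $j$, and they subdivide $F_k(w;J_1,\dots,J_k)$ into $n$-small pieces. Therefore
\begin{equation}\label{eq:count}
N_n\bigl(F_k(w;J_1,\dots,J_k)\bigr)\le\max_iN_n(J_i).
\end{equation}
By induction on gadgets, $N_n(J)\le N_n(I)$ whenever $I$ covers $J$.

\emph{Step 2: the counts are comparable.} Let $I$ be proper and $J\subset(0,1)$. By Lemma~\ref{lem:transport} and compactness, $J$ can be cut into finitely many pieces, say $C$, each covered by $I$. Hence
\begin{equation}\label{eq:compare}
N_n(J)\le C\,N_n(I)\qquad\text{for all }n.
\end{equation}

\emph{Step 3: the counts diverge.} Every proper interval covers $I_n$ for all large $n$. So a proper interval that is $n$-small for infinitely many $n$ is universal, and by hypothesis there is none. Cut $J_0=[\frac13,\frac23]$ into $2m$ equal parts. For large $n$, none of them is $n$-small. In any subdivision of $J_0$ into at most $m$ pieces, some piece contains one of these parts. Thus $N_n(J_0)\to\infty$.

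\emph{Step 4: passing to the limit.} Along a fixed nonprincipal ultrafilter on the indices $n$, define
\[
\mu(J)=\lim_n\frac{N_n(J)}{N_n(J_0)}\in[0,\infty].
\]
This function is monotone under inclusion and satisfies (\ref{eq:count}) in place of $N_n$. By (\ref{eq:compare}), it is finite on intervals inside $(0,1)$ and positive on proper intervals. By (\ref{eq:add}) and Step 3, it is additive on adjacent intervals. So there is a strictly increasing $\varphi:(0,1)\to\mathbb R$ with $\varphi(y)-\varphi(x)=\mu([x,y])$ for $x\le y$.

To see that $\varphi$ is continuous at $y$, cut $J_0$ into $m$ proper pieces. One of them has $\mu\le1/m$. It covers a neighbourhood of $y$, which therefore also has $\mu\le1/m$. Extend $\varphi$ to $0$ and $1$ by taking limits. By monotonicity of $\mu$, we have $d(u,v)\le\mu([u,v])$ for $0\le u\le v\le1$.

Finally let $x,y\in(0,1)^k$, and let $J_i$ have endpoints $x_i$ and $y_i$. Then
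\[
d\bigl(F_k(w;x),F_k(w;y)\bigr)\le\mu\bigl(F_k(w;J_1,\dots,J_k)\bigr)\le\max_i\mu(J_i)=\max_id(x_i,y_i).\qedhere
\]
\end{proof}

For the analytic case we use two classical results.
\begin{itemize}
\item The fixed points of a nonexpansive self-map of a compact convex subset of a Banach space form a retract of that subset (Bruck \cite{Bru73}).
\item A nonempty compact real-analytic set $Z$ of dimension $m$ has a fundamental class modulo $2$, so $H_m(Z;\mathbb Z/2)\ne0$ (Borel and Haefliger \cite{BH61}).
\end{itemize}
That analyticity constrains the fixed points of nonexpansive maps is known from the work of Lins \cite{Lin24}. Our map is analytic in one system of coordinates and nonexpansive in another, so we argue topologically.

From now on, $\Phi_\tau:[0,1]^\args\to[0,1]^\args$ denotes the right-hand side of (\ref{eq:model}), $\|\cdot\|$ is the maximum norm, and $\varphi$ acts on vectors coordinatewise.

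\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iv)$\Rightarrow$(ii)$\Rightarrow$(iii). Lemmas~\ref{lem:three} and~\ref{lem:haar} give (iii)$\Rightarrow$(i).

(i)$\Rightarrow$(ii). First, $\varphi(M)$ is finite for every model $M$. Indeed $M(a)\le\tau(a)<1$. If $\varphi(0)=-\infty$, note that $F_k(w;t,\dots,t)>0$ for small $t>0$, hence by (\ref{eq:scale}) for all $t\in(0,1)$. In that case $M(a)>0$ by (R2).

Take $c,c'\in\mathbb Q^\args$ and a rational $\rho>0$ with $\|c-c'\|>4\rho$. Let $E$ be the set of $\tau$ that have both a model $M$ with $\|\varphi(M)-c\|\le\rho$ and a model $M'$ with $\|\varphi(M')-c'\|\le\rho$. The set $E$ is closed in $(0,1)^\args$. Every $\tau$ with two models lies in one of these countably many sets, so it suffices to prove that $E$ is null. Put $e_a=1$ if $c'_a\ge c_a$, and $e_a=-1$ otherwise. By Fubini's theorem, it is enough to show that each line parallel to $e$ meets $E$ at most once.

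Suppose that $\tau$ and $\tau'=\tau-te$ lie in $E$, with $t>0$. Choose a model $M$ for $\tau$ with $\|\varphi(M)-c\|\le\rho$, and a model $M'$ for $\tau'$ with $\|\varphi(M')-c'\|\le\rho$. Let $D=\|\varphi(M)-\varphi(M')\|$ be attained at $a$. Since $D>2\rho$, the sign of $M'(a)-M(a)$ is $e_a$. If $e_a=1$, then $\tau(a)>\tau'(a)$ and $M'(a)>0$, so (R3) gives
\[
\Phi_\tau(M')(a)>\Phi_{\tau'}(M')(a)=M'(a)>M(a)=\Phi_\tau(M)(a).
\]
The outer terms are at $d$-distance greater than $D$, contrary to (\ref{eq:scale}). If $e_a=-1$, exchange $(\tau,M)$ and $(\tau',M')$.

(i)$\Rightarrow$(iv) for analytic rules. If $F_k(w;\cdot)$ vanished at a point of $(0,1)^k$, it would vanish on an open set by (R2), and hence everywhere, contrary to (R1). So the box
\begin{equation}\label{eq:box}
K=\{x:\Phi_\tau(\tau)\le x\le\tau\}
\end{equation}
lies in $(0,1)^\args$. Since $\Phi_\tau$ reverses order and is bounded above by $\tau$, this box is invariant and contains the set $Z$ of models. The map $\varphi\circ\Phi_\tau\circ\varphi^{-1}$ is nonexpansive on the compact box $\varphi(K)$, so $Z$ is contractible by Bruck's theorem. On the other hand, $Z$ is a compact real-analytic subset of $(0,1)^\args$. By the theorem of Borel and Haefliger, its dimension must be $0$. Being connected, it is a single point.
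\end{proof}

\begin{example}[Analyticity cannot simply be dropped]
The \L{}ukasiewicz t-norm, the maximum and $\neg x=1-x$ give the regular rule $\max(0,w-\max_ix_i)$. The identity is a scale for it. Yet two arguments that attack each other and have the same support $w$ have all the models $(t,w-t)$, $0\le t\le w$.
\end{example}

\section{Without a scale, approximate models are hard to find}\label{sec:complexity}

A designer might accept several models and display any one of them. For regular rules without a scale, even this is hard. Call $M\in[0,1]^\args$ a \emph{$\delta$-model} if $\|M-\Phi_\tau(M)\|\le\delta$. This bounds the error in the equations, not the distance to an exact model.

\begin{theorem}\label{thm:complexity}
Fix a regular rule.
\begin{itemize}
\item[(a)] If it has a scale, then for each fixed $\delta>0$ a $\delta$-model can be computed in a number of rounds that does not depend on the framework. Each round evaluates the rule once per argument, to a fixed precision. The total time is polynomial if these evaluations take polynomial time.
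\item[(b)] If it has no scale, then for some $\delta>0$ computing a $\delta$-model is PPAD-hard. It is also NP-hard to decide whether there are two exact models that rank two given arguments in opposite strict orders. Both statements hold with bounded in-degree and a fixed finite set of supports, which can be chosen inside any dense subset of $(0,1)$.
\end{itemize}
\end{theorem}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{DFHM22}. An instance is a possibly cyclic circuit in which each node is the output of exactly one gate. The task is to assign $0$, $1$ or $\bot$ to the nodes subject to the following constraints.
\begin{itemize}
\item A NOR gate outputs $1$ if both its inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs equal it.
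\end{itemize}

\begin{proof}
(a) Assume $\delta<1$. Let $\pi$ be the projection onto $L=[\delta/2,1-\delta/2]$, and normalize the scale affinely so that $\varphi(L)=[0,1]$. Then $\Psi=\varphi\circ\pi\circ\Phi_\tau\circ\varphi^{-1}$ is a nonexpansive self-map of $[0,1]^\args$. Choose $\lambda\in(0,1)$ so that $|\varphi^{-1}(z)-\varphi^{-1}(z')|\le\delta/2$ for all $z,z'\in[0,1]$ with $|z-z'|\le5\lambda$. Consider any sequence in $[0,1]^\args$ with
\[
\|z^{t+1}-(1-\lambda)\Psi(z^t)\|\le\lambda^2 .
\]
By induction, $\|z^{t+1}-z^t\|\le(1-\lambda)^t+2\lambda$. Hence $\|z^t-\Psi(z^t)\|\le(1-\lambda)^t+4\lambda$. Once $(1-\lambda)^t\le\lambda$, the vector $M=\varphi^{-1}(z^t)$ is within $\delta/2$ of $\pi(\Phi_\tau(M))$, so it is a $\delta$-model.

The algorithm stores $\varphi^{-1}(z^t)$ and never has to compute $\varphi$. By uniform continuity, a finite table converts a fixed-precision approximation of $u\in[0,1]$ into a rational $x\in L$ with $|\varphi(x)-(1-\lambda)\varphi(\pi(u))|\le\lambda^2$. The table depends only on the rule and on $\delta$.

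(b) By Lemma~\ref{lem:haar} there is a universal interval $J$.

\emph{Step 1: two signal levels.} We construct a universal interval $[\ell,r]\subset(0,1)$ and an even gadget $G$, with iterates $G^j$, such that
\begin{equation}\label{eq:levels}
G(\ell)=\ell,\qquad G^j(0)\to\ell,\qquad G(r)\ge r .
\end{equation}
By Lemma~\ref{lem:transport} there is a positive even chain $P$ such that $P(J)$ is proper. Take $p<q$ in the interior of $P(J)$, and an even gadget $A$ with $A([p,q])\supseteq J$. Then $G=P\circ A$ satisfies $G(0)>0$, $G(p)<p$ and $G(q)>q$. Its least fixed point $\ell$ lies in $(0,p)$, and $G^j(0)\to\ell$.

Lower the support of the root slightly. By (R3), this gives a gadget $G_-\le G$ with $G_-(\ell)<\ell$ and $G_-(q)>q$. Let $r\in(\ell,q)$ be the least fixed point of $G_-$ above $\ell$. Then $G(r)\ge r$. Also $G_-(x)<x$ on $[\ell,r)$, so the $G_-$-orbit of each such $x$ eventually falls below $\ell$. Thus every interval containing $r$ in its interior covers $[\ell,r]$. By Lemma~\ref{lem:transport}, $[\ell,r]$ is universal.

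Fix $\ell<\alpha<\gamma<\beta<r$. Read a value as $0$ if it is at most $\alpha$, as $1$ if it is at least $\beta$, and as $\bot$ otherwise. For $u<v$, let $A_{u,v}$ be a simple even gadget with $A_{u,v}(u)\le\ell$ and $A_{u,v}(v)\ge r$.

\emph{Step 2: the PURIFY gate.} On input $x$, output $A_{\alpha,\gamma}(x)$ and $A_{\gamma,\beta}(x)$. Both are at most $\ell$ if $x\le\alpha$, and both are at least $r$ if $x\ge\beta$. The first is at least $r$ if $x\ge\gamma$, and the second is at most $\ell$ if $x\le\gamma$.

\emph{Step 3: the NOR gate.} Let $H(x,y)=F_2(\frac12;x,y)$. By (R1) and (R3), there is $\eta>0$ with $c:=H(\eta,\eta)>F_1(\frac12;\frac12)$. The nonempty compact set $\{(x,y):x,y\ge\eta,\ H(x,y)\ge c\}$ lies in $(0,\frac12)^2$. Let $(y_1,y_2)$ maximize $x+y$ on it. Then $H(y_1,y_2)\ge c$, and increasing either coordinate makes $H$ smaller than $c$.

Take even chains $P_i$ from Lemma~\ref{lem:transport} with $P_i(\ell)=y_i$, so that $P_i(r)>y_i$. By (\ref{eq:levels}), for some large $j$,
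\[
c':=\max\bigl\{H\bigl(P_1(r),P_2(G^j(0))\bigr),\ H\bigl(P_1(G^j(0)),P_2(r)\bigr)\bigr\}<c .
\]
The simple gadget $Q_i=P_i\circ G^j\circ A_{\alpha,\beta}$ is at most $y_i$ on $[0,\alpha]$, at least $P_i(r)$ on $[\beta,1]$, and at least $P_i(G^j(0))$ everywhere. Hence
\[
A_{c',c}\bigl(H(Q_1(x_1),Q_2(x_2))\bigr)
\]
is at least $r$ if both inputs read $0$, and at most $\ell$ if some input reads $1$.

\emph{Step 4: the reductions.} The two gates and $A_{\alpha,\beta}$ are fixed finite acyclic graphs. By uniform continuity, we can move their supports into the given dense set and allow a small error $\delta$ in every equation, while changing their outputs by less than $\min(\alpha-\ell,r-\beta)$. Given an instance of \textsc{Pure-Circuit}, create one argument for each node and connect these by copies of the gates. Every $\delta$-model then reads as a solution.

For NP-hardness, take a 3-CNF formula that is not a tautology. For each variable, create an argument by identifying the leaves of a copy of $A_{\alpha,\beta}$ with its root. This loop has a solution that reads $0$ and one that reads $1$. Feed the argument into a PURIFY gate. Use the second output as the positive literal, and the NOR of the first output with itself as the negative literal. In every model, at least one of the two literals reads $0$. Evaluate the formula on these literals, with AND and OR built from NOR in the usual way, and call the output $a$. Add an isolated argument $b$ with support in $(\alpha,\beta)$.

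For every model there is a truth assignment whose false literals all read $0$. If the formula is unsatisfiable, all literals of some clause therefore read $0$, and $M(a)<M(b)$. If it is satisfiable, a satisfying assignment gives a model with $M(a)>M(b)$, and a falsifying assignment gives one with $M(a)<M(b)$.
\end{proof}

\section{Uniqueness limits the accrual of attacks}\label{sec:accrual}

We now turn the existence of a scale into explicit restrictions. A rule is \emph{additive} if
\[
F_k(w;x)=f\Bigl(w,\sum_is(x_i)\Bigr)
\]
for some function $f$ and some continuous strictly increasing $s:[0,1]\to[0,\infty]$ with $s(0)=0$. We think of $s(x)$ as the force of an attacker of value $x$.

A continuous t-conorm is Archimedean if $x\curlyvee x>x$ on $(0,1)$. It then has the form $x\curlyvee y=s^{-1}(\min\{s(1),s(x)+s(y)\})$ for such a function $s$, called a generator, which is unique up to a positive factor \cite{KMP00}. So a social semantics with an Archimedean t-conorm is additive.

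\begin{proposition}\label{prop:accrual}
If a regular additive rule has a scale, then for every $w\in(0,1)$ there is $c>0$ such that $s(f(w,y))\ge c/y$ for all large $y$. Moreover, every scale has $\varphi(0)=-\infty$.
\end{proposition}

\begin{proof}
Let $\psi=\varphi\circ s^{-1}$. Applying (\ref{eq:scale}) to $n$ attackers of equal value gives
\begin{equation}\label{eq:equal}
d\bigl(f(w,ny),f(w,ny')\bigr)\le\psi(y')-\psi(y)\qquad(0<y\le y'<s(1)).
\end{equation}
Choose $y_0\in(0,s(1))$ with $f(w,y_0)>0$, and put $y_j=2^{-j}y_0$. By (R3), $\kappa=d(f(w,y_1),f(w,y_0))$ is positive. Use (\ref{eq:equal}) with $n=2^j$, first for $(y_{j+1},y_j)$ and then for $(y_j,y_0)$. We get
\[
\psi(y_j)-\psi(y_{j+1})\ge\kappa,\qquad \varphi\bigl(f(w,2^jy_0)\bigr)\ge\psi(y_j)-C,
\]
where $C=\psi(y_0)-\varphi(f(w,y_0))$. The first inequality gives $\varphi(0)=-\infty$. For a fixed integer $i\ge\max(0,C/\kappa)$, it also gives $\psi(y_j)-C\ge\psi(y_{i+j})$. Therefore $s(f(w,2^jy_0))\ge2^{-i-j}y_0$ for all $j$. Since $f(w,\cdot)$ is nonincreasing, the claim follows.
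\end{proof}

Thus the force left to an argument cannot decay faster than the inverse of the force against it. The h-categorizer attains this rate. The simple product semantics has $s(x)=-\log(1-x)$ and $f(w,y)=we^{-y}$, and the quadratic energy semantics has $s(x)=x$ and $f(w,y)=w/(1+y^2)$. Neither has a scale, so Theorem~\ref{thm:complexity}(b) applies to both.

For social semantics, reaching the limit determines both the t-conorm and the negation.

\begin{theorem}\label{thm:rigid}
Consider a well-behaved semantics on $[0,1]$ whose t-norm and t-conorm are Archimedean and whose rule has a scale. Normalize the generator of $\curlyvee$ by $s(m)=1$, where $\neg m=m$. Then $s(1)=\infty$, and the function $h(y)=s(\neg s^{-1}(y))$ satisfies exactly one of the following.
\begin{itemize}
\item[(a)] There is $\lambda<1$ such that $h(y)\ge y^{-\lambda}$ for all large $y$.
\item[(b)] $h(y)=1/y$ for all $y\in(0,\infty)$. After the relabelling $x\mapsto s(x)/(1+s(x))$, the negation is $1-x$ and the t-conorm is the Hamacher sum $(x+y-2xy)/(1-xy)$, which adds the odds $x/(1-x)$ and $y/(1-y)$.
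\end{itemize}
\end{theorem}

Here $h(y)$ is the force left to a fully supported argument under attacks of total force $y$.

\begin{proof}
If $s(1)<\infty$, then $f(w,y)=0$ for $y\ge s(1)$, contrary to Proposition~\ref{prop:accrual}.

Let $w\to1$ in (\ref{eq:scale}), using the lower semicontinuity of $d$. For $k=1$, this shows that the involution $\neg$ does not increase $d$, so it preserves $d$. For $k=2$, it then shows that $\curlyvee$ is nonexpansive. Normalize $\varphi(m)=0$, so that $\varphi(\neg x)=-\varphi(x)$. As $\varphi(0)=-\infty$, the function $\sigma=s\circ\varphi^{-1}$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. It satisfies
\[
\sigma(0)=1,\qquad h(\sigma(z))=\sigma(-z).
\]

For $t>0$ put $\Delta_t(y)=\sigma(\sigma^{-1}(y)+t)$. Raising both inputs of $\curlyvee$ by $t$ on the scale raises the output by at most $t$. This says that
\[
\Delta_t(y)+\Delta_t(y')\le\Delta_t(y+y').
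\]
For $0<u\le y$ it follows that $\Delta_t(y)\ge\lfloor y/u\rfloor\Delta_t(u)$, and so
\[
\frac{\Delta_t(y)}{y}\ge\Bigl(1-\frac uy\Bigr)\frac{\Delta_t(u)}{u}.
\]
Hence $\Delta_t(y)/y$ tends to its supremum $b_t\in(1,\infty]$ as $y\to\infty$, and to its infimum $a_t\in[1,\infty)$ as $y\to0$. There are two cases.
\begin{itemize}
\item Suppose that $a_t=b_t$ for all $t>0$. Then $\sigma(z+t)=a_t\sigma(z)$. Taking $z=0$ and $z=-t$ gives $\sigma(t)\sigma(-t)=1$, that is, $h(y)=1/y$. The odds of the new label of $x$ are $s(x)$, so $\curlyvee$ adds odds and $\neg$ inverts them. This is (b).
\item Suppose that $a_t<b_t$ for some $t$. By telescoping, $j^{-1}\log\sigma(jt)\to\log b_t$ and $j^{-1}\log\sigma(-jt)\to-\log a_t$ as $j\to\infty$. If $\sigma(jt)\le y\le\sigma((j+1)t)$, then $h(y)\ge\sigma(-(j+1)t)$. Therefore
\[
\limsup_{y\to\infty}\frac{-\log h(y)}{\log y}\le\frac{\log a_t}{\log b_t}<1,
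\]
which gives (a).\qedhere
\end{itemize}
\end{proof}

Both cases occur, and only the t-conorm of the simple product semantics needs to change. Keep the product t-norm and $\neg x=1-x$, and use the Schweizer--Sklar t-conorm with generator $s_p(x)=(1-x)^{-p}-1$, where $p>0$ \cite{KMP00}. This well-behaved semantics has the rule
\begin{equation}\label{eq:family}
F_k(w;x)=w\Bigl(1+\sum_is_p(x_i)\Bigr)^{-1/p}.
\end{equation}
It tends to the simple product rule as $p\to0$, and $p=1$ gives the Hamacher sum.

\begin{proposition}\label{prop:family}
Under (\ref{eq:family}), every framework with supports in $(0,1)$ has a unique model if and only if $p\ge1$. In that case, the iterates of $\Phi_\tau$ converge geometrically to the model from any starting point.
\end{proposition}

\begin{proof}
We have $s_p(f(w,y))\sim pw\,y^{-1/p}$ as $y\to\infty$. So for $p<1$ there is no scale by Proposition~\ref{prop:accrual}, and uniqueness fails by Theorem~\ref{thm:main}.

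Let $p\ge1$ and $\varphi(x)=\log\frac{x}{1-x}$. For $x\in(0,1)^k$, put $x^*=x_1\curlyvee\dots\curlyvee x_k$ and $u=F_k(w;x)=w(1-x^*)$. With $V(t)=t(1-t)^{-p}$, differentiation gives
\[
\sum_i\left|\frac{\partial\varphi(u)}{\partial\varphi(x_i)}\right|=\frac{(1-x^*)^p}{1-u}\sum_iV(x_i).
\]
The ratio $V(t)/s_p(t)=t/(1-(1-t)^p)$ is nondecreasing, because $1-(1-t)^p$ is concave and vanishes at $0$. Since $x_i\le x^*$ and $\sum_is_p(x_i)=s_p(x^*)$, we get $\sum_iV(x_i)\le V(x^*)$. The displayed sum is therefore at most
\[
\frac{x^*}{1-w(1-x^*)}<1 .
\]
So $\varphi$ is a scale. By compactness, $\varphi\circ\Phi_\tau\circ\varphi^{-1}$ is a strict contraction on $\varphi(K)$, with $K$ as in (\ref{eq:box}). Every orbit of $\Phi_\tau$ lies in $K$ after two steps.
\end{proof}

\section{Discussion}\label{sec:discussion}

These results suggest replacing the simple product semantics by the case $p=1$ of (\ref{eq:family}):
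\begin{equation}\label{eq:odds}
M(a)=\tau(a)\Bigl(1+\sum_{b\in\attackers a}\frac{M(b)}{1-M(b)}\Bigr)^{-1}.
\end{equation}
This semantics is well-behaved and has a unique model for all graphs and votes. The model restricts to the unique model of each connected component, so ordinal independence holds as well. In terms of the odds $y_a$ of $M(a)$, equation (\ref{eq:odds}) reads $y_a=\tau(a)/(1-\tau(a)+\sum_by_b)$. This is a variant of the h-categorizer, and its uniqueness could also be obtained by the method of \cite{PLZL14}. What Theorem~\ref{thm:rigid} adds is that, among social semantics with Archimedean operators and unique models, every essentially different choice of $\curlyvee$ and $\neg$ makes attacks accrue polynomially more slowly.

\begin{example}[The frameworks of \cite{ABC17}]
Take $\epsilon=0.1$. Four arguments in a cycle of mutual attacks, each with one positive vote, have three simple product models. Under (\ref{eq:odds}) they have one, in which every value is $(\sqrt{881}-21)/22\approx0.3946$.

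The second framework of \cite{ABC17} contains a triangle of mutual attacks, again with one positive vote per argument. Separately, an argument with five positive votes is attacked by two unattacked arguments with one positive vote each. Under (\ref{eq:odds}), the members of the triangle have value about $0.3946$, and the argument with five votes has value $50/1071\approx0.0467$. Adding unrelated arguments changes neither value.
\end{example}

Our results do not cover non-Archimedean t-norms such as the minimum, discontinuous rules such as the card-based semantics of \cite{ABDV17}, supports equal to $1$, or frameworks in which arguments support each other. Also, Lemma~\ref{lem:haar} produces the scale by a limiting argument. We do not know whether the existence of a scale is decidable, even for additive rules given by rational functions.

\end{document}
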